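# On the input-state linearization of nonlinear hyperbolic PDE-ODE systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A smooth nonlinear ODE is attached to one boundary of heterodirectional pure transport equations, which are fully actuated at the other boundary. The paper asks when a state transformation and a static feedback map this system, near an equilibrium, into decoupled linear transport equations followed by integrator chains. Under the rank and controllability assumptions of the linear theory, necessary and sufficient Lie bracket conditions are derived. They cover all systems with at most two inputs, and any number of inputs if the travel times are nested, which includes ODEs with arbitrary distinct input delays. For equal numbers of equations in both directions and arbitrary velocities, they also decide when a transformation of the ODE and the returning waves yields a strict-feedback form with a linear ODE. An arbitrarily small difference of travel times can create or destroy linearizability.

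## I. Introduction

Input-state linearization maps a nonlinear ODE into chains of integrators by a change of coordinates and a static feedback. By the theorem of Jakubczyk and Respondek [1] and Hunt, Su and Meyer [2], this is possible exactly if a sequence of distributions is involutive, has constant ranks and reaches full rank (see [3] for non-affine systems). For one input, this also characterizes the triangular systems on which backstepping is built.

For linear hyperbolic systems, Gehring [4] constructs a strict-feedback form from two controllability assumptions. In the PDE-ODE case, a transformation of Artstein type [5] moves the ODE through a set of pure transport equations. The conclusion of [4] points to a parallel with input-state linearization. This raises the question of what replaces the Jakubczyk–Respondek conditions when the ODE and the boundary coupling are nonlinear.

The closest results are constructive. Flatness-based designs exist for one input and a flat boundary ODE [6], and a scalar transport equation with Volterra nonlinearities is linearized in [7]. Predictors stabilize nonlinear ODEs with distinct input delays [8] or with $2\times2$ hyperbolic actuator dynamics [9]. Linear multi-input systems are treated through controller forms [10] and dynamic extensions [11]. The geometric theory in [12] uses transformations with finitely many commensurate point delays. I am not aware of necessary and sufficient conditions that allow for general transformations of the distributed state.

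This paper gives such conditions, locally at an equilibrium and for the nonlinear version of the PDE-ODE class in [4]. Theorem 1 treats nested travel times, and Theorem 2 completes the case of two inputs. Necessity holds for every $C^1$ transformation, without a Volterra or other ansatz. Sufficiency is proved with a smooth transformation built from symmetries of integrator chains.

*Structure:* Section II states the problem. Sections III and IV treat nested and crossed travel times. Section V contains consequences for the strict-feedback form and examples.

*Notation:* Smooth means $C^\infty$. All statements are local at the origin, and signals are small in $L^\infty$. Vector fields act on functions as derivations, and $\mathrm{ad}_fg=[f,g]$. Upper and lower stars denote pull-back and push-forward.

## II. Problem statement

Consider

$$
\begin{aligned}
\dot\xi(t)&=f(\xi(t),v(t)), & v(t)&=x^-(0,t),\\
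\partial_tx^-&=\Lambda^-(z)\partial_zx^-, & x^-(1,t)&=Rx^+(1,t)+u(t),\\
\partial_tx^+&=-\Lambda^+(z)\partial_zx^+, & x^+(0,t)&=w(t)=q(\xi(t),v(t)),
\end{aligned}\tag{1}
$$

with $\xi\in\mathbb R^n$, $x^-,u\in\mathbb R^m$ and $x^+\in\mathbb R^{n_+}$, where $n_+=0$ is allowed. The maps $f,q$ are smooth and vanish at $0$. The diagonal matrices $\Lambda^\pm$ have positive entries $\lambda_i^\pm\in C^1([0,1])$, which may coincide. The travel times are $\tau_i^\pm=\int_0^1\mathrm dz/\lambda_i^\pm(z)$, and the state space is $\mathbb R^n\times L^\infty$. The assumptions of [4] are imposed on the Jacobian linearization.

**Assumption 1.** The matrix $Q=\partial_vq(0)$ has rank $n_+$.

**Assumption 2.** The pair $(\partial_\xi f(0),\partial_vf(0))$ is controllable.

By the method of characteristics, the state of (1) is

$$
X(t)=\big(\xi(t),\ v_i|_{[t,t+\tau_i^-]},\ w_j|_{[t-\tau_j^+,t]}\big).\tag{2}
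$$

The proofs use a slightly larger class, which is closed under time reversal. A *window system* consists of an ODE with $m$ inputs satisfying Assumption 2, a family of forward signals $v_i$ and a family of backward signals $w_j$. Each signal is a smooth function of ODE state and input, vanishes at $0$, and has a positive storage time. Within each family, the input derivatives at $0$ are linearly independent, and at least one family has $m$ members. The state is (2). Trajectories arise, locally in time, by evaluating (2) along solutions of the ODE. Every small state occurs, since each family can be completed to input coordinates.

The target system is

$$
y_k^{(\kappa_k)}(t)=\bar x_k(0,t),\qquad T_k\partial_t\bar x_k=\partial_z\bar x_k,\qquad \bar x_k(1,t)=\bar u_k(t),\tag{3}
$$

with finitely many $T_k>0$ and integers $\kappa_k\ge0$. Its state is $\bar X(t)=(y_k|_{[t,t+T_k]})_k$, where the $y_k\in W^{\kappa_k,\infty}$ are arbitrary.

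**Definition 1.** A window system is *linearizable* if there are a system (3) and a local $C^1$ diffeomorphism $\bar X=\mathcal T(X)$, $\mathcal T(0)=0$, such that $\mathcal T$ and $\mathcal T^{-1}$ map small trajectories to trajectories.

The feedback is read off from $\bar u=\bar x(1,\cdot)$. No controller state is added.

For $s\ge0$, let $E^-(s)\subset\mathbb R^m$ be the common kernel of the input derivatives at $0$ of all $v_i$ with $\tau_i^->s$. Define $E^+(s)$ in the same way from the $w_j$ with $\tau_j^+>s$. The relative position of these two flags underlies the canonical form of $Q$ in [13].

**Definition 2.** The system is *nested* if the spaces $E^\pm(s)$, $s\ge0$, are totally ordered by inclusion.

System (1) is nested if $m=1$, if $n_+=0$, if all $\tau_i^-$ agree, or if $n_+=m$ and all $\tau_j^+$ agree.

For a nested system, list these spaces as $0=U_0\subsetneq\dots\subsetneq U_L=\mathbb R^m$ and put

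$$
\alpha_\ell=\min\{s:U_\ell\subset E^-(s)\},\qquad \beta_\ell=\min\{s:U_\ell\subset E^+(s)\},\qquad W_\ell=[-\beta_\ell,\alpha_\ell].
$$

The windows $W_\ell$ increase strictly from $W_0=\{0\}$. Let $\mathcal S_\ell$ consist of the $v_i$ with $\tau_i^->\alpha_\ell$ and the $w_j$ with $\tau_j^+>\beta_\ell$. The common kernel of their input derivatives is $U_\ell$. Hence $m$ signals can be selected as input coordinates $e=(e_1,\dots,e_L)$ such that $e_{>\ell}=(e_{\ell+1},\dots,e_L)$ belongs to $\mathcal S_\ell$ and has kernel $U_\ell$. Fix such a selection. For $n_+=0$, it simply groups the inputs by increasing delay.

## III. Nested travel times

Let $f_e$ be the vector field of the ODE for a constant value $e$. Starting from $\mathcal R_0=0$, define

$$
\mathcal D_k^\ell=\mathcal R_{\ell-1}+\operatorname{span}\big\{\mathrm{ad}_{f_0}^j\,\partial_{e_\ell}f_e|_{e=0}:\ 0\le j<k\big\},\qquad \mathcal R_\ell=\mathcal D_n^\ell .
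$$

**Theorem 1.** A nested window system, in particular a nested system (1) under Assumptions 1 and 2, is linearizable if and only if the following hold for $1\le\ell\le L$, $1\le k\le n$ and all small $e$:

- **(i)** $\mathcal D_k^\ell$ has constant rank, and the columns of $\partial_{e_\ell}f_e$ lie in $\mathcal D_1^\ell$.
- **(ii)** $[\mathrm{ad}_{f_0}^j(f_e-f_0),\mathcal D_k^\ell]\subset\mathcal D_k^\ell$ for $0\le j<k$.
- **(iii)** The signals in $\mathcal S_\ell$, as functions of $(\xi,e)$, are independent of $e_1,\dots,e_\ell$ and constant along $\mathcal R_\ell$.

In that case, $\mathcal T$ can be chosen smooth, with $\dim e_\ell$ of the times $T_k$ equal to $\alpha_\ell+\beta_\ell$.

For $L=1$, these are the classical conditions [1]–[3]. In the four cases listed after Definition 2, $\mathcal S_\ell=e_{>\ell}$ for $\ell\ge1$, so (iii) holds automatically.

### A. Construction of the transformation

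Assume (i)–(iii). By induction on $\ell$, each $\mathcal R_\ell$ is invariant under all $f_e$, and each $\mathcal D_k^\ell$ is involutive. Indeed, the sequence $\mathcal D_k^\ell$ is stationary from $k=n$ on, which gives invariance under $f_0$. Condition (ii) with $j=0$ extends this to $f_e$. Differentiating (ii) in $e_\ell$ gives involutivity.

Consequently, the class of $\xi$ modulo $\mathcal R_\ell$ obeys an ODE with input $e_{>\ell}$ only. Assumption 2 implies $\operatorname{rk}\mathcal R_L=n$.

At almost every time in $W_{\ell+1}\setminus W_\ell$, the signals stored in $X(0)$ belong to $\mathcal S_\ell$, are independent and have kernel $U_\ell$. By (iii), they are input coordinates for this quotient ODE. Integrating outwards from time $0$ therefore gives a smooth change of state

$$
X(0)\longleftrightarrow\big(\xi(0),e_1|_{W_1},\dots,e_L|_{W_L}\big).\tag{4}
$$

Fix $\ell$, work modulo $\mathcal R_{\ell-1}$, and omit the superscript $\ell$. Let $\hat\xi$ be coordinates modulo $\mathcal R_\ell$. As in [1], there are functions $h_i$, constant along $\mathcal D_{\kappa_i-1}$, such that $\hat\xi$ and

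$$
\zeta_{i,j}=f_0^jh_i,\qquad 0\le j<\kappa_i,
$$

are coordinates in which $\mathcal D_k$ is spanned by the directions of *depth* $\kappa_i-j\le k$.

To see this, take functions that are constant along $\mathcal D_k$ and independent on $\mathcal D_{k+1}/\mathcal D_k$. For such a function $h$ and $Y\in\mathcal D_k$, one has $Yf_0h=-[f_0,Y]h$. Thus their derivatives along $f_0$ are constant along $\mathcal D_{k-1}$ and independent on $\mathcal D_k/\mathcal D_{k-1}$. Complete them by the Frobenius theorem and descend in $k$.

Put $p=(\hat\xi,e_{>\ell})$ and $G=f_{(0,e_{>\ell})}-f_0$. By (i),

$$
\dot\zeta_{i,j}=\zeta_{i,j+1}+g_{i,j}(\zeta,p),\qquad g_{i,j}=G\zeta_{i,j},\qquad j\le\kappa_i-2.\tag{5}
$$

The remaining derivatives $\dot\zeta_{i,\kappa_i-1}$ have full row rank in $e_\ell$. Together with suitable components of $e_\ell$, they can replace $e_\ell$ as free inputs. Those components become chains of length zero in (3).

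The terms $g_{i,j}$ cannot be absorbed by repeated differentiation, because $p$ is only in $L^\infty$. They are removed by a symmetry. Let $D=\sum_{j\le\kappa_i-2}\zeta_{i,j+1}\partial/\partial\zeta_{i,j}$.

**Lemma 1 (symmetry).** For each $\varepsilon>0$, there is a smooth field $S(\theta,\zeta,p)$, supported in $|\theta|<\varepsilon$ and vanishing for $e_{>\ell}=0$, with

$$
S_{i,j}(0,\cdot)=g_{i,j},\qquad S_{i,j+1}=(\partial_\theta+D)S_{i,j},\qquad j\le\kappa_i-2.\tag{6}
$$

Each $S_{i,j}$ depends on $\zeta$ only through coordinates of depth at least $\kappa_i-j$.

PROOF. By (ii), the functions $Y_{i,r}=(\mathrm{ad}_{f_0}^rG)h_i$, $r\le\kappa_i-2$, are constant along $\mathcal D_{\kappa_i-1}$. On functions of $p$ and of coordinates of depth at least two, $f_0$ acts as $D+\hat f_0$. Here $\hat f_0$ is the drift of $\hat\xi$, which commutes with $D$. Hence

$$
g_{i,j}=Gf_0^jh_i=\sum_r\binom jr(-1)^rf_0^{j-r}Y_{i,r}=\sum_l\binom jlD^{j-l}\tilde Y_{i,l},
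$$

where $\tilde Y_{i,l}=\sum_r\binom lr(-1)^r\hat f_0^{\,l-r}Y_{i,r}$ involves only depths at least $\kappa_i$. Choose $\chi\in C_c^\infty(-\varepsilon,\varepsilon)$ equal to one near $0$. The classical prolongation formula [14],

$$
S_{i,j}=(\partial_\theta+D)^j\Big(\chi(\theta)\sum_{l\le\kappa_i-2}\frac{\theta^l}{l!}\tilde Y_{i,l}\Big),\qquad 0\le j<\kappa_i,
$$

gives the required field. $\square$

For $\ell=L$, one has $g=0$ and sets $\bar\zeta=\zeta$. For $\ell<L$, the state (4) determines $\zeta$ on $W_\ell$ and $p$ on the larger window $W_{\ell+1}$. Choose $\delta\ne0$ with $W_\ell+\delta\subset W_{\ell+1}$, and apply Lemma 1 with $\varepsilon=|\delta|$. For $t\in W_\ell$, define

$$
\partial_\sigma Z(t,\sigma)=S\big(t-\sigma,Z(t,\sigma),p(\sigma)\big),\qquad Z(t,t)=\zeta(t),\qquad \bar\zeta(t)=Z(t,t+\delta).\tag{7}
$$

For any small Lipschitz curve $\zeta$ and almost every $t$, the derivative $Z_t=\partial_tZ$ solves

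$$
\partial_\sigma Z_t=\partial_\theta S+\partial_\zeta S\,Z_t,\qquad Z_t(t,t)=\dot\zeta(t)-S(0,\zeta(t),p(t)).\tag{8}
$$

Since $S$ vanishes near $\sigma=t+\delta$, one has $\dot{\bar\zeta}(t)=Z_t(t,t+\delta)$. By (6), the defects $N_{i,j}=\partial_tZ_{i,j}-Z_{i,j+1}$, $j\le\kappa_i-2$, satisfy the homogeneous system

$$
\partial_\sigma N_{i,j}=\sum_{l\le\kappa_k-2}\frac{\partial S_{i,j}}{\partial\zeta_{k,l}}N_{k,l}.
$$

They vanish at $\sigma=t$ exactly if (5) holds. They vanish at $\sigma=t+\delta$ exactly if $\dot{\bar\zeta}_{i,j}=\bar\zeta_{i,j+1}$. Thus, for given $p$, (7) is a local bijection between solutions of (5) and arbitrary functions $y_i=\bar\zeta_{i,0}\in W^{\kappa_i,\infty}(W_\ell)$. Its inverse integrates (7) in the opposite direction.

Both directions are smooth in these norms. The curve $\bar\zeta\in C^0$ depends smoothly on $(\zeta,p)\in C^0\times L^\infty$, and (8) gives

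$$
\dot{\bar\zeta}=M_1\big(\dot\zeta-S(0,\zeta,p)\big)+M_2,\tag{9}
$$

where $M_1,M_2\in C^0$ also depend smoothly on $(\zeta,p)$. The matrix $M_1$ is invertible and block triangular with respect to depth.

Apply this for $\ell=L,\dots,1$. The combined map is a triangular smooth local diffeomorphism from (4) to the state of (3), after a constant time shift of each $y_i$. Since (7) commutes with time shifts, trajectories correspond. The rows of depth one in (9), evaluated at the right end of $W_\ell$, give the static feedback. This proves sufficiency in Theorem 1.

### B. Necessity of the conditions

Let $\mathcal T$ be as in Definition 1. Its derivative maps the variations along a small trajectory onto the trajectories of (3). This follows by differentiating one-parameter families in both directions. The signals are differentiable in the parameter because finitely many overlapping states determine them.

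Put $c=\alpha_1+\beta_1>0$. The forward or the backward part of $\mathcal S_1$ has kernel exactly $U_1$. Time reversal preserves (i)–(iii) and the class (3), so assume that it is the forward part, denoted by $s$. Denote the backward part by $\tilde s$, and complete $s$ to input coordinates $(r,s)$. Nestedness gives $\partial_r\tilde s(0)=0$. Define the *core*

$$
C(t)=\big(\xi(t),\ s_i|_{[t,t+\tau_i^--\alpha_1]},\ \tilde s_j|_{[t-\tau_j^++\beta_1,t]}\big).
$$

**Lemma 2 (cores).** All $T_k\ge c$. Up to a time shift, $\mathcal T$ induces a local $C^1$ diffeomorphism

$$
\Theta:C(t)\mapsto\bar C(t)=(y_k|_{[t,t+T_k-c]})_k
$$

under which trajectories and variations correspond. For $T_k=c$, the restriction means $(y_k^{(j)}(t))_{j<\kappa_k}$.

PROOF. Shift the signals by $\beta_1$, so that $X(t)$ determines the ODE solution on $[t,t+c]$. Then $C(t)$ is a coordinate projection of $X(t)$ in a suitable smooth chart, and likewise of $X(t-c)$. Two small states are joined in time $c$ exactly if these projections agree, and the joining trajectory is unique.

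If some $T_k<c$, system (3) would have a nonzero small trajectory from $0$ to $0$ in time $c$, contradicting uniqueness. So two states of (3) are joined exactly if they share $\bar C(t)$. Fixing the earlier state shows that $\bar C(t)$ depends only on $C(t)$, and conversely. Composition with sections of the projections shows that both maps are $C^1$. $\square$

Let $P$ collect the finitely many components of $\bar C$ that belong to chains with $T_k=c$. Let $\mathcal P$ be the subspace on which all other components vanish.

**Lemma 3 (first quotient).** The fields $\mathrm{ad}_f^j\partial_rf$, taken at $(r,s)=0$, span an involutive distribution $\mathcal R$ of constant rank. It is invariant under every $f(\cdot,r,s)$ and contains every $\partial_rf$. The signals $\tilde s$ are independent of $r$ and constant along $\mathcal R$. Moreover, $\mathrm d\Theta(\mathcal R\times\{0\})=\mathcal P$.

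PROOF. Take $\varepsilon>0$ smaller than all positive window lengths in both cores. Along a small trajectory, the variations $\delta C(\varepsilon)$ reachable from $\delta C(0)=0$ form a space $V_\varepsilon=\mathcal N_\varepsilon\times\mathcal L_\varepsilon$. Here $\mathcal L_\varepsilon$ consists of all $\delta s_i$ supported in the last $\varepsilon$ of their windows, and $\mathcal N_\varepsilon$ is the range of

$$
\delta r\longmapsto\big(\delta\xi(\varepsilon),\delta\tilde s|_{[0,\varepsilon]}\big),\qquad \delta\xi(0)=0,\quad\delta s|_{[0,\varepsilon]}=0.\tag{10}
$$

The corresponding space $\bar V_\varepsilon$ of the target is closed and independent of the trajectory, and

$$
V_\varepsilon=\mathrm d\Theta(C(\varepsilon))^{-1}\bar V_\varepsilon,\qquad \bigcap_{\varepsilon>0}\bar V_\varepsilon=\mathcal P.\tag{11}
$$

*At the equilibrium*, (10) is compact and has closed range, so it has finite rank. Its second component is a convolution with an analytic kernel. If this kernel were nonzero, steps starting at different times would give infinitely many independent outputs. Hence $\mathcal N_\varepsilon=\mathcal R^0\times\{0\}$, where $\mathcal R^0$ is the Kalman reachable space of the input $r$. Let $d=\dim\mathcal R^0$.

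*Near the equilibrium*, fix $\varepsilon$ and take a componentwise bounded projection onto $\mathcal R^0\times\{0\}\times\mathcal L_\varepsilon$. By (11) and continuity of $\mathrm d\Theta$, it is injective on $V_\varepsilon$ along all small trajectories. Therefore $\dim\mathcal N_\varepsilon\le d$, and $\delta\xi(\varepsilon)$ determines $\delta\tilde s$ in (10).

Let $A(t_1,t_2)$ be the space of all $\delta\xi(t_2)$ reachable by $\delta r$ from $\delta\xi(t_1)=0$, and let $\Phi$ be the transition matrix. Consider $[t_1,t_2]\subset[0,\varepsilon]$ of length at least $\varepsilon/4$. Lower semicontinuity of the rank gives $\dim A(t_1,t_2)\ge d$ along small trajectories. Equality holds because $\Phi$ embeds this space in $A(0,\varepsilon)$. Thus

$$
A(0,\varepsilon/2)=\Phi(\varepsilon/2,\varepsilon)\,A(\varepsilon/2,\varepsilon).
$$

Given $\xi(\varepsilon/2)$, the left side depends only on the earlier input, and the right side only on the later input. Both therefore equal $\mathcal R(\xi(\varepsilon/2))$ for a smooth distribution $\mathcal R$ of rank $d$.

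For $t\in[\varepsilon/2,\varepsilon]$, the spaces $\Phi(t,\varepsilon/2)\mathcal R(\xi(\varepsilon/2))$ and $\mathcal R(\xi(t))=A(t-\varepsilon/2,t)$ both equal $A(0,t)$. So $\mathcal R$ is invariant. Short pulses $\delta r$ show that it contains $\partial_rf$. It then contains the fields $\mathrm{ad}_f^j\partial_rf$, which span it because they have rank $d$ at $0$. These fields also leave $\mathcal R$ invariant, so $\mathcal R$ is involutive.

Every $\delta\xi(\varepsilon)$ in (10) is produced by some $\delta r$ supported in $[\varepsilon/2,\varepsilon]$. Hence $\delta\tilde s=\partial_\xi\tilde s\,\delta\xi+\partial_r\tilde s\,\delta r$ always vanishes on $[0,\varepsilon/2]$. Along trajectories with constant input, jumps of $\delta r$ give $\partial_r\tilde s=0$. The values $\delta\xi(\varepsilon/4)$ then give $\partial_\xi\tilde s\,\mathcal R=0$.

It follows that $V_{\varepsilon'}\subset\mathcal R\times\{0\}\times\mathcal L_{\varepsilon'}$ for every $\varepsilon'\le\varepsilon$. Intersecting over trajectory segments with a common endpoint, (11) yields $\mathrm d\Theta^{-1}\mathcal P\subset\mathcal R\times\{0\}$. Equality holds at the equilibrium, hence everywhere by dimension. $\square$

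Let $\hat\xi$ be coordinates modulo $\mathcal R$. By Lemma 3, $e_{>1}$ is a function of $(\hat\xi,s)$, and it is invertible in $s$. So, in the input coordinates $e$, both $\dot{\hat\xi}$ and $\mathcal S_1$ depend only on $(\hat\xi,e_{>1})$.

**Lemma 4 (brackets).** One has $\mathcal R_1=\mathcal R$, and (i)–(iii) hold for $\ell=1$.

PROOF. Consider the solution through a given $\xi(0)$ with constant input $e$ for $t<0$ and input $0$ for $t>0$. Variations with $\delta\xi\in\mathcal R$ and $\delta e_{>1}=0$ are described by

$$
\eta=\Phi(0,t)\delta\xi\in\mathcal R(\xi(0)),\qquad\dot\eta=B(t)\delta e_1,\qquad B(t)=\Phi(0,t)\,\partial_{e_1}f .
$$

By Lemma 3, they correspond exactly to the trajectories $\delta P=M(t)\eta$ of the chains with $T_k=c$, where $M(t)$ is invertible.

Constant $\eta$ shows that the rows of $M$ satisfy $M_{i,0}\in W^{\kappa_i,\infty}$ and $M_{i,j}=M_{i,0}^{(j)}$. Arbitrary $\delta e_1$ then gives $M_{i,j}B=0$ for $j\le\kappa_i-2$. Let $\Gamma$ have the rows $\Gamma_i=M_{i,\kappa_i-1}B$. Since every trajectory of the chains occurs, $\Gamma\delta e_1=\gamma$ has a bounded solution for every constant $\gamma$. So $\Gamma$ has full row rank, including its one-sided limits at $0$.

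Differentiation on either side of $0$ gives

$$
M_{i,j}B^{(l)}=0\quad(j+l\le\kappa_i-2),\qquad M_{i,j}B^{(l)}=(-1)^l\Gamma_i\quad(j+l=\kappa_i-1).
$$

By this triangular structure,

$$
\operatorname{span}\{B,\dots,B^{(k-1)}\}(t)=\bigcap_{\kappa_i-j>k}\ker M_{i,j}(t).\tag{12}
$$

The right side has constant dimension and is a $C^k$ function of $t$, **also across the input jump**. On the left, $B^{(l)}=\Phi(0,t)\,\mathrm{ad}_{f_e}^l\partial_{e_1}f_e$ for $t<0$, and the same with $e=0$ for $t>0$.

Continuity at $0$ shows that the fields $\mathrm{ad}_{f_e}^l\partial_{e_1}f_e$, $l<k$, span $\mathcal D_k^1$ for every $e$. This proves (i). Large $k$ gives $\mathcal R_1=\mathcal R$, and thus (iii).

Let $\varphi_e^t$ be the flow of $f_e$. The $C^k$ property in (12) says that $(\varphi_e^t)^*\mathcal D_k^1$ and $(\varphi_0^t)^*\mathcal D_k^1$ have the same $k$-jet at $t=0$. Put $\Psi_t=\varphi_e^t\circ\varphi_0^{-t}$. For a field $Y\in\mathcal D_k^1$, the Taylor coefficients $Y_0,\dots,Y_k$ of $\Psi_t^*Y$ therefore lie in $\mathcal D_k^1$. Furthermore,

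$$
\tfrac{\mathrm d}{\mathrm dt}\Psi_t^*Y=\big[(\varphi_0^t)_*(f_e-f_0),\Psi_t^*Y\big].
$$

Comparing coefficients yields

$$
(j+1)Y_{j+1}=\sum_{i\le j}\frac{(-1)^i}{i!}\big[\mathrm{ad}_{f_0}^i(f_e-f_0),Y_{j-i}\big],
$$

and (ii) follows by induction on $j<k$. $\square$

If $L>1$, Lemma 3 shows that $\Theta$ maps the leaves of $\mathcal R_1$ onto the fibres parallel to $\mathcal P$. It therefore induces a local $C^1$ diffeomorphism of the quotients. One quotient is the nested window system with ODE state $\hat\xi$, input $e_{>1}$ and signals $\mathcal S_1$, whose storage times are reduced by $\alpha_1$ and $\beta_1$. It has $L-1$ levels. The other is a system (3) with the times $T_k-c>0$.

Trajectories of both quotients lift, so the quotient system is linearizable. By induction on $L$, it satisfies (i)–(iii). All $f_e$ project to the quotient, and the $\mathcal D_k^\ell$, $\ell\ge2$, are the preimages of its distributions. Hence the conditions hold for the original system, and Theorem 1 is proved. $\square$

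## IV. Crossed travel times

For (1), let $\alpha=\min\tau_i^-$. Let $\beta=\min\tau_j^+$ if $n_+=m$, and $\beta=0$ otherwise. Collect the $v_i$ with $\tau_i^->\alpha$ in $a$, and the $w_j$ with $\tau_j^+>\beta$ in $b$.

The system is called *crossed* if both groups are nonempty, have common travel times $\alpha+\Delta^-$ and $\beta+\Delta^+$, and together form input coordinates. Every system with two inputs is nested or crossed, because two distinct lines in $\mathbb R^2$ are complementary. Put $\Delta=\min(\Delta^-,\Delta^+)$, and let $\varphi^\theta$ be the flow of $f_0=f_{a,b}|_{(a,b)=0}$.

**Theorem 2.** Under Assumptions 1 and 2, a crossed system (1) is linearizable if and only if both of the following hold:

- **(a)** For small $a,b$, one has $f_{a,b}=f_0+G_a+H_b$ with $G_0=H_0=0$, and
$$[G_a,\varphi^\theta_*H_b]=0,\qquad 0\le\theta\le\Delta.$$
- **(b)** The family $\tilde f_{a,b}=f_0+G_a+\varphi^\Delta_*H_b$ satisfies (i) and (ii). Its levels are $(e_1,e_2)=(a,b)$ if $\Delta^-<\Delta^+$ and $(e_1,e_2)=(b,a)$ if $\Delta^->\Delta^+$. There is a single level if $\Delta^-=\Delta^+$.

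PROOF. With $c=\alpha+\beta$, a time shift and a smooth change of chart give the state

$$
\big(\xi(t),\ a|_{[t,t+c+\Delta^-]},\ b|_{[t-\Delta^+,t+c]}\big),
$$

where $\xi(t)$ may be replaced by $\xi(t+c)$.

Suppose that the system is linearizable, and write $X\to X'$ if a small trajectory joins these states in time $c+\Delta$. Superposition in (3) shows that

$$
X_1\to X_1',\quad X_2\to X_1',\quad X_2\to X_2'\qquad\text{imply}\qquad X_1\to X_2'.\tag{13}
$$

Take signals $a,b$ supported in $J=[c,c+\Delta]$, and let $F_{a,b}$ be the solution map of the ODE over $J$. The initial state is then given by $(\xi(c),a)$, and the final state by $(\xi(c+\Delta),b)$. They are joined exactly if $\xi(c+\Delta)=F_{a,b}(\xi(c))$. Applying (13) to trajectories with inputs $(a,0)$, $(0,0)$ and $(0,b)$ gives

$$
F_{a,b}=F_{0,b}\circ F_{0,0}^{-1}\circ F_{a,0}.\tag{14}
$$

For simultaneous constant pulses, the first order of (14) in the pulse length gives the additive form of $f_{a,b}$. Now let a pulse of $b$ start at $c$, and a disjoint pulse of $a$ at $c+\theta$. Then also $F_{a,b}=F_{a,0}\circ F_{0,0}^{-1}\circ F_{0,b}$, so $F_{0,0}^{-1}F_{a,0}$ and $F_{0,0}^{-1}F_{0,b}$ commute. The mixed derivative in the two pulse lengths gives $[(\varphi^\theta)^*G_a,H_b]=0$. Thus (a) is necessary.

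Assume (a), and define the nonlinear Artstein transformation

$$
\partial_\sigma Z=(f_0+G_{a(\sigma)})(Z),\qquad Z(t,t)=\xi(t),\qquad\eta(t)=Z(t,t+\Delta).
$$

The fields $H^\theta=\varphi^\theta_*H_{b(t)}$ satisfy $\partial_\theta H^\theta+[f_0+G_a,H^\theta]=0$. Hence $H^{\sigma-t}(Z)$ solves the same variational equation as $\partial_tZ$. They agree at $\sigma=t$, and therefore

$$
\dot\eta(t)=\tilde f_{\tilde a(t),b(t)}(\eta(t)),\qquad\tilde a(t)=a(t+\Delta).
$$

Replacing $\xi$ by $\eta$ is a smooth change of state. The new system stores $\tilde a$ on $[-\Delta,c+\Delta^--\Delta]$ and $b$ on $[-\Delta^+,c]$. These windows share an endpoint, so the system is nested with the levels in (b), and (iii) is automatic. Assumption 2 is preserved, since the linearized drift flow leaves the Kalman space of $b$ invariant. Theorem 1 completes the proof. $\square$

## V. Strict-feedback form and examples

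### A. Consequences

The first corollary is the nonlinear counterpart of [4, Section IV]. It places no restriction on the velocities.

**Corollary 1 (strict-feedback form).** Let $n_+=m$, and let Assumptions 1 and 2 hold. A local $C^1$ diffeomorphism of $(\xi,x^+)$ maps (1) into

$$
\begin{aligned}
\dot{\bar\xi}&=\bar F\bar\xi+\bar B\bar x^+(1,t),\\
\partial_t\bar x^+&=-\Lambda^+(z)\partial_z\bar x^+,\\
\bar x^+(0,t)&=\bar q\big(\bar\xi,\bar x^+(\cdot,t),x^-(0,t)\big),
\end{aligned}
$$

with $x^-$ unchanged, $(\bar F,\bar B)$ controllable and $\bar q$ a local diffeomorphism in its last argument, if and only if (i) and (ii) hold for $e=w$, grouped by increasing $\tau_j^+$.

PROOF. The subsystem $(\xi,x^+)$ is a window system without forward signals. It is nested, and (iii) is automatic. If (i) and (ii) hold, Section III-A gives the transformation. All windows end at the current time, so (9) has the stated form $\bar q$ and is triangularly invertible in $e$.

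Conversely, the displayed subsystem has the trajectories of a controllable linear ODE with input delays. That system is linearizable by Theorem 1. Hence so is the subsystem $(\xi,x^+)$, and (i) and (ii) follow. $\square$

With one velocity in each direction, arbitrary semilinear in-domain coupling can be added. This includes the $2\times2$ case.

**Corollary 2 (in-domain coupling).** Let $n_+=m$ and $\Lambda^\pm=\lambda^\pm(z)I_m$, and let Assumptions 1 and 2 hold. Add to the PDEs any smooth source term depending on $(z,x^-,x^+)$ and vanishing for $x^\pm=0$. The resulting system is linearizable if and only if its ODE is static feedback linearizable.

PROOF. Consider the triangle bounded by $z=0$ and the two characteristics through $(1,t)$. Small solutions on it are determined by the state at time $t$. For this, solve forwards with $w=q(\xi,v)$, and backwards with this relation inverted for $v$. They are also determined by $(\xi(t),v|_{[t-\tau^+,t+\tau^-]})$, by solving the ODE and then integrating in $z$.

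Along characteristics, each problem is a Volterra equation with a smooth nonlinearity. It has a unique small solution depending smoothly on the $L^\infty$ data. The two sets of data are therefore related by a smooth local diffeomorphism that preserves trajectories. The second set does not involve the source term, and Theorem 1 applies with $L=1$. $\square$

### B. Examples

*A difference of delays creates linearizability.* Let $n_+=0$ and

$$
\dot\xi_1=\xi_2+v_2^2,\qquad\dot\xi_2=v_1,\qquad\dot\xi_3=v_2 .
$$

Condition (i) fails for $\tau_1^-\ge\tau_2^-$. For $\delta=\tau_2^--\tau_1^->0$, all conditions hold, and (7) gives

$$
y_1(t)=\xi_1(t)+\int_0^\delta\chi(-\theta)\,v_2(t+\theta)^2\,\mathrm d\theta,\qquad y_2=\xi_3 .
$$

*A difference of delays destroys linearizability.* Let $n_+=0$ and

$$
\dot\xi_1=\xi_2+(1+\xi_2)v_2,\qquad\dot\xi_2=v_1 .
$$

This ODE is fully actuated, so the system is linearizable for equal delays. For any $\tau_1^-<\tau_2^-$, one has $\mathcal D_1^1=\operatorname{span}\{\partial_{\xi_2}\}$ and $[f_v-f_0,\partial_{\xi_2}]=-v_2\partial_{\xi_1}$, which violates (ii).

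*The reflection matters even for a scalar ODE.* Let $\dot\xi=\psi(\xi)+v_1+v_2$, $\tau_1^-<\tau_2^-$ and $n_+=1$. For $w=v_2$, the system is nested and linearizable for every $\psi$. For $w=v_1$, it is crossed, and differentiating (a) at $\theta=0$ gives $\psi''=0$. It is then linearizable only if $\psi$ is already linear near $0$.

## VI. Concluding remarks

For nonlinear hyperbolic PDE-ODE systems, the two controllability assumptions of [4] no longer guarantee a strict-feedback form with a linear ODE. For input-state linearization, the additional conditions depend on how the stored time windows overlap. Signals with longer windows must act on the chains of shorter ones by symmetries, and signals with crossed windows must act by commuting vector fields.

All results are local. Systems with three or more inputs that are neither nested nor crossed remain open, as does in-domain coupling beyond Corollary 2.
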